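# Few Tests, Full Precision: Order Types under Controlled Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled perturbation runs a geometric algorithm on a randomly perturbed input and protects each predicate evaluation by a guard. The run fails if it meets an almost degenerate tuple of points. It is natural to expect that an algorithm with few evaluations meets few such tuples and therefore needs few bits. We ask whether this is true.

For the orientation predicate in any fixed dimension $d\ge2$, it is not. Perturb $n$ arbitrary points of $[-1,1]^d$ independently and uniformly in cubes of fixed size. We show that an expected number of $O(n\log n)$ adaptive orientation tests determines all $\binom n{d+1}$ orientations with high probability. Only the tests are counted. The bound is optimal, whereas $\Omega(n^d)$ tests are necessary in the worst case. As a consequence, there are inputs on which a statically guarded algorithm with $O(n\log n)$ tests needs $(d+1)\log_2n-O(1)$ bits of precision. Up to an additive constant, this precision suffices to test every tuple.

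## 1 Introduction

### 1.1 Counting Predicate Evaluations

Controlled perturbation goes back to Halperin and Shelton [13]. Mehlhorn, Osbild and Sagraloff [17] gave a general analysis, and Osbild [18] organized the analysis as a tool box with two parts. The first part bounds the probability that the guard of one predicate fails at one fixed tuple. The second part, the *method of distributed probability* [18, Sect. 14.3], treats whole algorithms. It divides the admissible failure probability by a bound $N$ on the number of evaluations.

The second part involves a subtle point. An algorithm chooses its next tuple after it has seen earlier signs, so the tuple depends on the perturbation. Sorting shows the effect: it makes $O(n\log n)$ comparisons, yet it always compares the closest of all $\binom n2$ pairs. One can safely charge every tuple of input points instead. For orientation tests in $\mathbb R^d$ this means charging about $n^{d+1}$ tuples to an algorithm that may look at only $n\log n$ of them. *How much of this charge is real?* Sorting suggests that $N^2$ might be enough. To do more harm, an algorithm has to find exceptionally flat simplices among very many candidates, using nothing but a few orientations.

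This leads to the *order type* of a point set, that is, the list of all its orientations [10]. It can be computed in time $O(n^d)$ [4]. Erickson and Seidel [7] proved that $\Omega(n^d)$ orientation tests are needed in the worst case, even to decide whether some orientation is zero. For the linear problem $k$-SUM, Kane, Lovett and Moran [16] obtained near-linear decision trees, but their queries involve $2k$ numbers instead of $k$.

For uniform random points in a square, Fabila-Monroy and Huemer [8] bounded the grid resolution that preserves the order type. Devillers et al. [3] showed that about $4n\log_2n$ coordinate bits must be read to determine it. Both works use coordinates. We know of no earlier near-linear bound for orientation tests alone, even for uniform points in the plane. Jamieson and Nowak [14] raised a related question for distance comparisons.

### 1.2 Our contribution

The dimension $d\ge2$ is fixed throughout.

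*We determine the order type of a perturbed input with an optimal number of tests.* For every original input in $[-1,1]^d$ and every fixed perturbation parameter $\delta$, the expected number of tests is $\Theta(n\log n)$. The upper bound is polynomial in $1/\delta$. The algorithm may err with probability $n^{-A}$, for any prescribed constant $A$, and its computation between tests is not counted.

*We determine the price of adaptivity.* For the static guard of [18] and fixed $\delta$, an algorithm with $N$ orientation tests never needs more than $(d+1)\log_2N+O(1)$ bits. For small fixed $\delta$, some algorithms need $(d+1)\log_2N-O(\log\log N)$ bits on some inputs.

*We correct the method of distributed probability.* The method is false if $N$ bounds the number of evaluations in a run. For the orientation predicate it becomes correct when $N$ is replaced by $O(\min\{n,N\}^{d+1})$.

The algorithm estimates the coordinates up to a projective map and halves the error in stages. Shrinking a window around the current estimate is an idea from active learning [1] and one-bit compressed sensing [2]. There the measuring hyperplanes are known. Here they are spanned by points which are themselves only estimated, so errors propagate. We show that the propagation is governed by a compact operator whose only fixed vectors are infinitesimal projective maps.

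### 1.3 Content

Section 2 contains the definitions, the two theorems and two probability bounds. The algorithm has two components: it *locates* a point in Section 3 and *measures* it in Section 4. They are composed in Section 5. Section 6 draws the consequences for the precision. Section 7 lists the identifiers.

## 2 Fundamental Quantities and Definitions

We first describe the model and state the results. Then we prepare the quantities used in the proofs.

### 2.1 Tests, Perturbation, Guards

For $p_0,\dots,p_d\in\mathbb R^d$ let
$$D(p_0,\dots,p_d):=\det\begin{pmatrix}1&\cdots&1\\p_0&\cdots&p_d\end{pmatrix},\qquad G_i:=\nabla_{p_i}D .$$
The function $D$ is affine in each point, so $G_i$ does not depend on $p_i$. A *test* returns the sign of $D$ at $d+1$ distinct input points.

The *original input* is $\bar p_1,\dots,\bar p_n\in[-1,1]^d$, and the *perturbation parameter* is $\delta\in(0,1]$. The *perturbed input* consists of independent points $p_i$, uniform in $\bar p_i+[-\delta,\delta]^d$. An *algorithm* is a decision tree of tests. It may depend on $\bar p$ and $\delta$, but it has no other access to the $p_i$.

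**Theorem 1 (order type).** *Fix $d\ge2$ and $A>0$.*

*(a) For every original input and every $\delta$, there is an algorithm that outputs the order type of the perturbed input with probability at least $1-n^{-A}$. Its expected number of tests is $O(\delta^{-6d(d+1)}\,n\log n)$.*

*(b) For fixed $\delta$ and every original input, an algorithm that is correct with probability at least $1/2$ makes $\Omega(n\log n)$ tests in expectation.*

For floating-point arithmetic of precision $L$ we use the setting of [18, Sects. 3.2 and 11], without range errors. We assume $2^{-L}\le\delta$.

**Definition 1 (guarded run).** Each input coordinate is replaced by an independent, uniformly chosen multiple of $2^{-L}$ within distance $\delta$. A test evaluates the monomial expansion of $D$ with precision $L$. It *fails* unless the absolute value of the result exceeds the static error bound $b\,2^{-L}$, where $b>0$ depends only on $d$. The run fails if one of its tests fails.

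**Theorem 2 (precision).** *Fix $d\ge2$.*

*(a) For every original input, the guarded run of an algorithm with at most $N$ tests on every path fails with probability $O(\min\{n,N\}^{d+1}\,\delta^{-d}\,2^{-L})$.*

*(b) Let the original input be $n$ copies of the origin. For every sufficiently small fixed $\delta$ and every $q<1$, there is a constant $C$ with the following property. For all large $n$, some algorithm with at most $Cn\log n$ tests on every path fails with probability at least $q$ whenever $L\le(d+1)\log_2n-C$.*

### 2.2 Cluster, Frame, Layer, Estimator

Let $\varepsilon:=n^{-1/(3d+3)}$. If $\delta<\sqrt\varepsilon$, then $\delta^{-6d(d+1)}>n^d$, and testing all tuples proves Theorem 1(a). The same holds for bounded $n$. So we assume until the end of Section 5.3 that $\delta\ge\sqrt\varepsilon$ and that $n$ is large.

Unspecified constants $c,C>0$ depend only on $d$. Four further constants $\sigma,J,\eta,\Gamma$ are chosen in this order. *With high probability* (w.h.p.) means with failure probability at most $n^{-A'}$, where the constant $A'$ can be prescribed if $\Gamma$ and $n$ are large enough. We use only polynomially many such events. By $B_r$ we denote the closed ball of radius $r$ around the origin.

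Scale the input by $3/\delta$. Then every point is uniform in a translate of $[-3,3]^d$, with density $\varrho:=6^{-d}$. Some unit cube contains the centers of $n'\ge(\delta/7)^dn\ge cn^{5/6}$ of these translates. We call the corresponding points the *cluster*.

A subcube of side at most $\varepsilon$ contains at least $n'(\varepsilon/2)^d\ge c\sqrt n$ of these centers. We select $s:=\lceil\varepsilon^{-3}\rceil$ of the corresponding points as the *seed*, and we move the origin to the center of one of them. Now every cluster point has density $\varrho$ on $[-2,2]^d$ and lies in $B_R$, where $R:=4\sqrt d$. All points lie in $B_\Lambda$, where $\Lambda:=9\sqrt d/\delta$.

Tests cannot distinguish an input from a nearby projective image. We therefore measure errors in a moving coordinate system.

**Definition 2 (frame).** A *frame* is a projective map $g$ whose matrix, acting on vectors $(1,p)$, is within $\varepsilon^{3/4}$ of $\operatorname{diag}(1,O)$ for a rotation $O\in SO(d)$.

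Since $\Lambda\varepsilon^{3/4}\to0$, every frame has the following properties.

- **(F1)** We have $B_2\subset g(B_R)\subset B_{R+1}$ and $g(B_\Lambda)\subset B_{2\Lambda}$. On $B_\Lambda$, applying $g$ multiplies $D$ by a factor in $[\frac12,2]$.
- **(F2)** For a cluster point $p$, the density of $g(p)$ is at most $2\varrho$ everywhere, and it is $(1+o(1))\varrho$ on $B_{3/2}$.

By (F1), tests can be read in the coordinates of any frame. The algorithm never needs to know the frame.

**Definition 3 (layer).** A *layer of order $m$* consists of $d$ disjoint groups of $m$ unused cluster points. A *tuple of the layer* takes one point from each group. The order *fits* a number $W>0$ if
$$\varepsilon^{-1/d}\le m\le n\qquad\text{and}\qquad\Gamma\log n\le m^dW\le\log^2n .$$

In this case $n^{-d}\le W=o(1)$.

**Definition 4 (estimator).** An *estimator* is a procedure that takes a point $p\in B_R$, tests it together with points already used, and returns a vector $\Psi(p)$. It has *accuracy $E$ in the frame $g$* if $|\Psi(p)-g(p)|\le E$ for all $p\in B_R$.

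Estimators and frames will depend only on points already used. Hence we can condition on them without changing the distribution of a new layer.

### 2.3 Two Probability Bounds

**Lemma 1.** *Suppose that points are revealed one after another and that each, given the earlier ones, is uniform in an axis-parallel box with sides in $[\alpha,3\alpha]$. Then any $d+1$ of them, at fixed positions of the sequence, satisfy $\Pr(|D|\le t)\le Ct/\alpha^d$.*

*Proof.* Scale to $\alpha=1$. We have $|D|=h_1\cdots h_d$, where $h_i$ is the distance of $p_i$ from the affine hull of $p_0,\dots,p_{i-1}$. Given the past, $\Pr(h_i\le x)\le Cx^{d-i+1}$. For $i<d$ the exponent is at least 2, so the conditional expectation of $1/h_i$ is bounded. Thus $\Pr(|D|\le t)\le Ct\,\mathbb E[(h_1\cdots h_{d-1})^{-1}]\le C't$. ∎

The next lemma controls sums to which only about $\log n$ tuples contribute. Its use of sunflowers follows Erdős and Tetali [6].

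**Lemma 2 (sampling).** *Fix $C_0,\zeta>0$, and consider a layer whose order $m$ fits $W$. Let $\mathcal W\subset(\mathbb R^d)^d$ have this property: whatever the values of $d-1$ entries of a tuple, the remaining random entry puts the tuple into $\mathcal W$ with probability at most $C_0W$. Let $h$ be a fixed measurable function with $|h|\le\mathbf 1_{\mathcal W}$, and let $S$ be the sum of $h$ over the tuples of the layer. Then w.h.p. $|S-\mathbb ES|\le\zeta m^dW$.*

*Proof.* Put $\mu:=m^dW$, and let $\mathcal F$ denote the first $d-1$ groups.

Part 1 (first groups). Changing one point changes $\mathbb E[S\mid\mathcal F]$ by at most $2C_0\mu/m$. By McDiarmid's inequality, $\mathbb E[S\mid\mathcal F]$ is within $\zeta\mu/3$ of $\mathbb ES$, except with probability $2e^{-\Omega(m)}$.

Part 2 (degrees). Let $r\ge2$ be a constant and $\rho:=d!\,r^d$. Suppose that a point lies in more than $\rho$ tuples from $\mathcal W$. By the sunflower lemma [5], some $r$ of these tuples have a common nonempty core and pairwise disjoint nonempty petals. Given the core, disjoint petals are independent, and each petal has at most $m^{d-1}$ choices. The probability of such a sunflower is therefore at most
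$$(m+1)^d(C_0\mu/m)^r .$$
For large $r$ this is below any prescribed power $n^{-A''}$.

Part 3 (last group). Let $N_j$ be the number of tuples from $\mathcal W$ that contain the $j$-th point of the last group. Let $Y_j$ be their contribution to $S$. Put $Y'_j:=Y_j\mathbf 1[N_j\le\rho]$ and $S':=\sum_jY_j'$.

By Part 2, w.h.p. $S=S'$, and moreover $\mathbb E|S-S'|\le n^{d-A''}$. By Markov's inequality, w.h.p. $|\mathbb E[S-S'\mid\mathcal F]|\le\zeta\mu/3$.

Given $\mathcal F$, the $Y'_j$ are independent and bounded by $\rho$. Their second moments sum to at most $\rho\sum_j\mathbb E[N_j\mid\mathcal F]\le\rho C_0\mu$. By Bernstein's inequality, $|S'-\mathbb E[S'\mid\mathcal F]|\le\zeta\mu/3$, except with probability $2e^{-\Omega(\mu)}$. Since $\mu\ge\Gamma\log n$, the claim follows. ∎

## 3 Locating a Point (1st Component)

This component is a binary search with hyperplanes spanned by estimated points. It finds a new point almost as accurately as those points are known. Section 3.1 shows that enough hyperplanes exist, and Section 3.2 presents the search. All points are written in the coordinates of one frame.

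### 3.1 Dense Layers

For $Y\in\mathbb R^{d+1}$ and $a=(a_1,\dots,a_d)$ put $[Y,a]:=\det(Y,(1,a_1),\dots,(1,a_d))$.

**Lemma 3.** *For orthonormal $Y,X\in\mathbb R^{d+1}$ there are $a_1,\dots,a_d$ in the interior of $B_1$ such that $[Y,a]=0$, $[X,a]\ne0$ and $\nabla_{a_i}[Y,a]\ne0$ for all $i$.*

*Proof.* Since $d\ge2$, there is an interior point $o$ such that $Y$, $X$ and $(1,o)$ are independent. Take a linear hyperplane $H$ that contains $Y$ and $(1,o)$ but not $X$. Choose the $a_i$ near $o$, generically subject to $(1,a_i)\in H$.

The vectors $(1,a_i)$ form a basis of $H$, and they still do if any one is replaced by $Y$. This gives the first two claims. It also shows that $[Y,a]$, as an affine function of $a_i$, vanishes exactly on a hyperplane. This gives the third. ∎

A point set is *$E$-dense* if for all orthonormal $Y,X$ it contains $a_1,\dots,a_d\in B_1$ with $|[Y,a]|\le E$ and $|[X,a]|\ge c_0$. The constant $c_0=c_0(d)>0$ is fixed in the next proof. The property is invariant under rotations of $\mathbb R^d$.

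**Lemma 4.** *A layer whose order fits $E$ is w.h.p. $E$-dense.*

*Proof.* Consider
$$\mathcal W:=\{a\in B_1^d:\ |[Y,a]|\le E/2,\ \ |[X,a]|\ge2c_0,\ \ |\nabla_{a_i}[Y,a]|\ge c_0\text{ for all }i\}.$$
Lemma 3 and the implicit function theorem show that, for small $c_0$, this set has volume at least $cE$, locally uniformly in $(Y,X)$. By compactness, one choice of $c_0$ and $c$ works for all pairs.

If all entries but one are fixed, the last one is confined to a slab of width $E/c_0$ in $B_1$. So Lemma 2 and (F2) show that w.h.p. some tuple of the layer lies in $\mathcal W$. Apply this to a net of pairs $(Y,X)$ with mesh $c'E$. The net has polynomial size, and for small $c'$ the factors 2 cover all remaining pairs. ∎

### 3.2 The Search

**Lemma 5 (locate).** *Let $E\le1\le r$. Suppose that each point $a$ of an $E$-dense set has a known estimate $\hat a$ with $|\hat a-a|\le E$. Then for every $z\in B_r$, one can find $\tilde z\in B_{2r}$ with $|\tilde z-z|\le Cr^2E$ using $O(1+\log(r/E))$ tests.*

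*Proof.* We may assume that $rE$ is below a small constant, since otherwise $\tilde z=0$ will do. We maintain a convex body $Z$ that contains the ball of radius $E$ around $z$. Initially $Z=B_{2r}$.

Step 1 (choose a hyperplane). Let $y$ be the centroid of $Z$, and let $\xi$ be the unit direction of a diameter. Let $Y$ be the unit vector in direction $(1,y)$, and write $(0,\xi)=\alpha Y+\beta X$ with $Y,X$ orthonormal. We can take $\beta\ge(1+|y|^2)^{-1/2}\ge1/(3r)$. By density, there is a tuple $a$ with estimates in $B_2$ for which the known affine function $\ell(x):=D(x,\hat a)$ satisfies
$$|\ell(y)|\le CrE,\qquad|\xi\cdot\nabla\ell|\ge c/r .$$
Choose any such tuple.

Step 2 (cut). If $|x-z|\le E$, then $|\ell(x)-D(z,a)|\le CrE$. Test $D(z,a)$. If it is nonnegative, intersect $Z$ with $\{\ell\ge-CrE\}$. Otherwise intersect $Z$ with $\{\ell\le CrE\}$. This preserves the invariant.

Step 3 (count). By Grünbaum's theorem [12], each side of a hyperplane through the centroid contains at least the fraction $1/e$ of the volume. The range of $\ell$ on $Z$ has length $w\ge(c/r)\operatorname{diam}Z$. A slab on which $\ell$ varies by $t$ contains at most the fraction $dt/w$ of the volume, since $Z$ contains two cones over each section.

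Hence, while $\operatorname{diam}Z\ge C'r^2E$ for a large $C'$, each cut removes at least a quarter of the volume. The volume stays above $cE^d$. After $O(1+\log(r/E))$ cuts the diameter is below $C'r^2E$, and we return the centroid. ∎

## 4 Measuring a Point (2nd Component)

Locating loses a constant factor, so repeating it cannot improve the accuracy. The second component averages over many hyperplanes. Its error is, up to a small remainder, a linear function of the errors of the layer. We study this linear function in Section 4.1 and present the procedure in Section 4.2.

### 4.1 The Error Operator

Let $\chi$ be a smooth function that is positive in the interior of $B_1$ and zero elsewhere. Let $\phi$ be a smooth function that is positive on $(1,\infty)$ and zero elsewhere. For $\sigma>0$ define
$$\omega(z,a):=\prod_{i=1}^d\chi(a_i)\ \prod_{i=0}^d\phi\big(|G_i(z,a)|^2/\sigma^2\big).$$

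For a function $f$, we write $\int_{D=t}f\,da$ for the density at $t$ of the image of the measure $f\,da$ under $D$. We will use the following fact.

**(S)** If $f$ is $\omega$ times a smooth function, this density is smooth in $(t,z)$. If one point $a_i$ is held fixed instead of being integrated, the density is $\chi(a_i)$ times a smooth function of $(t,z,a_i)$.

To see this, choose $j\ne i$ in $\{1,\dots,d\}$. The function $D$ is affine in $a_j$, and its gradient has length at least $\sigma$ on the support of $\omega$. So $D$ can locally replace one coordinate of $a_j$.

Define the matrix
$$M(z):=\int_{D=0}\omega\,G_0G_0^{\mathsf T}\,da .$$
For $z\in B_{2R}$ and a unit vector $\xi$, apply Lemma 3 with $Y$ in direction $(1,z)$ and with $X$ in the span of $Y$ and $(0,\xi)$. It gives a tuple with $D=0$, with $G_0\cdot\xi\ne0$ and with all $G_i\ne0$. By compactness, $M$ is positive definite on $B_{2R}$ for all small $\sigma$.

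**Definition 5 (error operator).** Put $\Omega(z,a):=M(z)^{-1}\omega(z,a)G_0$. For a bounded measurable vector field $v$ on $B_1$ and for $z\in B_{2R}$, let
$$Tv(z):=-\int_{D=0}\Omega(z,a)\sum_{i=1}^dG_i\cdot v(a_i)\,da .$$

By (S), we have $Tv(z)=\int k(z,y)v(y)\chi(y)\,dy$ with a smooth matrix kernel $k$ on $B_{2R}\times B_1$. A *projective field* is a field $v(x)=u+Ux+(u'\cdot x)x$, where $u,u'$ are vectors and $U$ is a matrix. These fields are the velocities at the identity of families of projective maps.

**Lemma 6 (contraction).** *For sufficiently small $\sigma$ there are weights $q_1,\dots,q_J\ge0$ with sum 1 and a linear map $\Pi$ into the projective fields with the following property. For every measurable $v$ with $|v|\le1$ on $B_1$, the coefficients of $\Pi v$ are bounded by $C$, and*
$$\Big|\sum_{j=1}^Jq_jT^jv-\Pi v\Big|\le\frac18\qquad\text{on }B_{2R}.$$

*Proof.* Part 1 (spectrum). Let $\mathcal L$ be the Hilbert space of fields on $B_1$ with inner product $\langle v,v'\rangle:=\int v^{\mathsf T}Mv'\,\chi\,dz$. The smooth kernel makes $T$ compact on $\mathcal L$. It also gives $\sup_{B_{2R}}|Tv|\le C\|v\|_{\mathcal L}$.

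For a smooth field $v$, define its *defect* at $p=(p_0,\dots,p_d)$ as $\Delta v:=\sum_{i=0}^dG_i\cdot v(p_i)$. By the definition of $M$,
$$v(z)-Tv(z)=\int_{D=0}\Omega(z,a)\,\Delta v(z,a)\,da .\tag{1}$$
The weight $w(p):=\chi(p_0)\omega(p)$ is symmetric in the $d+1$ points. Symmetrizing (1) gives
$$\langle v',v-Tv\rangle=\frac1{d+1}\int_{D=0}w\,\Delta v'\,\Delta v\,dp .\tag{2}$$
Smooth fields are dense, so $T$ is self-adjoint and $I-T\ge0$. The Cauchy–Schwarz inequality in the sum $\Delta v$ gives $I-T\le(d+1)I$.

Part 2 (fixed fields). Let $\mathcal N_\sigma$ be the kernel of $I-T$ in $\mathcal L$. It is finite-dimensional and consists of smooth fields. By (1) and (2), it consists of exactly those smooth fields whose defect vanishes at all interior tuples with $D=0$ and $\min_i|G_i|>\sigma$.

These spaces shrink as $\sigma$ decreases, so they equal one space $\mathcal N$ for all small $\sigma$. Fix such a $\sigma$. For $v\in\mathcal N$, the defect vanishes at all interior tuples with $D=0$ and all $G_i\ne0$.

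Projective maps preserve the equation $D=0$. So projective fields have zero defect at every degenerate tuple. By (1), they satisfy $Tv=v$ on all of $B_{2R}$.

Part 3 (fixed fields are projective). This is the classical infinitesimal form of the fundamental theorem of projective geometry. Let $v\in\mathcal N$, and let $p_1,\dots,p_d$ span a hyperplane with normal $\nu$. If $p_0=\sum\lambda_ip_i$ is an affine combination, then $G_i=-\lambda_iG_0$. Zero defect therefore means
$$\nu\cdot v(p_0)=\sum_i\lambda_i\,\nu\cdot v(p_i).$$
By continuity, $\nu\cdot v$ is affine on the part of the hyperplane inside $B_1$. Since the hyperplane was arbitrary, the second directional derivative $\partial_\xi^2v$ is parallel to $\xi$ for all $\xi$.

A vector-valued quadratic form $Q$ with $\xi_iQ_j=\xi_jQ_i$ has the shape $2(u'\cdot\xi)\xi$. So there is a smooth vector $u'(x)$ such that, for $i\ne j$,
$$\partial_j^2v_i=0,\qquad\partial_i\partial_jv_i=u'_j,\qquad\partial_i^2v_i=2u'_i .$$
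The first two equations give $\partial_ju'_j=0$. The last two give $\partial_iu'_j=2\partial_ju'_i$, and exchanging $i$ and $j$ shows that both sides vanish. Thus $u'$ is constant, and $v-(u'\cdot x)x$ is affine.

Part 4 (weights). Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put $P:=(dI+T)/(d+1)$. The spectrum of $P$ lies in $[0,1]$. Its eigenvalue 1 is isolated because $T$ is compact. Hence $\|P^j-\Pi\|\le\lambda^j$ for all $j\ge1$, with some $\lambda<1$.

Define the weights by $TP^{J-1}=\sum_{j=1}^Jq_jT^j$. They are nonnegative and sum to 1. On $B_{2R}$ we have
$$|TP^{J-1}v-\Pi v|=|T(P^{J-1}-\Pi)v|\le C\lambda^{J-1}.$$
Choose $J$ large. ∎

### 4.2 The Measurement

Fix a smooth function $\Phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and satisfies $\Phi(t)+\Phi(-t)=1$. Suppose that we have a layer of order $m$ with estimates $\hat a$, and a preliminary estimate $\tilde z$ of a point $z$. For a window width $W$, the *measurement* of $z$ is
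$$\hat z:=\tilde z+\frac1{(\varrho m)^d}\sum_ah(a),\qquad h(a):=\Omega(\tilde z,\hat a)\Big(\mathbf 1[D(z,a)>0]-\Phi\big(D(\tilde z,\hat a)/W\big)\Big).\tag{3}$$
The sum runs over the tuples of the layer. We test only the tuples with $\Omega(\tilde z,\hat a)\ne0$ and $|D(\tilde z,\hat a)|<W$. The proof below shows that all other terms are zero.

**Lemma 7 (measure).** *Let $\eta>0$ be a sufficiently small constant. Fix a frame $g$ and a measurable field $e$ on $g(B_R)$ with $|e|\le F$. Take a new layer whose order fits $W:=F/\eta$, and suppose that each of its points $a$ has the estimate $\hat a=a+e(a)$. Then w.h.p. the following holds for all $z\in B_{R+1}$ and all $\tilde z$ with $|\tilde z-z|\le F$. The measurement uses $O(m^dW)$ tests, and*
$$|\hat z-z-Te(z)|\le C\eta F ,$$
*where $C$ does not depend on $\eta$.*

*Proof.* Part 1 (support). Write $D:=D(z,a)$ and $\hat D:=D(\tilde z,\hat a)$. Let
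$$\mathcal W(z,t):=\{a\in B_{3/2}^d:\ |D|\le t,\ \ |G_i|\ge\sigma/2\text{ for }1\le i\le d\}.$$
If all entries but one are fixed, this set confines the last entry to volume $O(t)$.

For tuples with nonzero weight, $|\hat D-D|\le CF\le W/2$. If $|\hat D|\ge W$, then $D$ and $\hat D$ have the same sign, and the bracket in (3) vanishes. So $h$ is bounded by a constant, and both its support and the tested tuples lie in $\mathcal W(z,2W)$.

Part 2 (expectation). Fix $z$ and $\tilde z$. By (F2), the expectation of $\hat z-\tilde z$ is $\int h\,da+o(W)$. Replacing $\Omega(\tilde z,\hat a)$ by $\Omega:=\Omega(z,a)$ changes the integral by $O(FW)$. What remains is $I_1+I_2$, where
$$I_1:=\int\Omega\,\big(\mathbf 1[D>0]-\Phi(D/W)\big)\,da,\qquad I_2:=\int\Omega\,\big(\Phi(D/W)-\Phi(\hat D/W)\big)\,da .$$

The bracket in $I_1$ is, almost everywhere, an odd function of $D$ supported in $[-W,W]$. By (S), $I_1=O(W^2)$.

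For $I_2$ we use
$$\hat D-D=G_0\cdot(\tilde z-z)+\sum_{i=1}^dG_i\cdot e(a_i)+O(F^2).$$
Taylor expansion of $\Phi$ leaves a remainder $O(F^2/W^2)$ on a set of volume $O(W)$. Hence
$$I_2=-\int\Omega\ \frac{\Phi'(D/W)}W\Big(G_0\cdot(\tilde z-z)+\sum_{i=1}^dG_i\cdot e(a_i)\Big)da+O(F^2/W).$$
In the term containing $e(a_i)$, hold $a_i$ fixed and apply (S) to the other variables. This requires no regularity of $e$. In every term we may then replace the approximate identity $\Phi'(D/W)/W$ by integration over $D=0$, at a cost of $O(FW)$. The definitions of $M$ and $T$ give
$$I_2=-(\tilde z-z)+Te(z)+O(FW)+O(\eta F).$$
Since $W=o(1)$ and $\eta$ is constant, $\mathbb E\hat z=z+Te(z)+O(\eta F)$.

Part 3 (concentration). Apply Lemma 2 with $\zeta=\eta^2$ to the components of $h$, divided by a constant. W.h.p., $\hat z$ is within $O(\eta^2W)=O(\eta F)$ of its expectation. The same lemma shows that w.h.p. the layer has $O(m^dW)$ tuples in $\mathcal W(z,3W)$ and $O(\eta^2m^dW)$ tuples in $\mathcal W(z,C\eta^2W)$.

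Part 4 (uniformity). Apply Parts 2 and 3 to a net of admissible pairs $(z_0,\tilde z_0)$ with mesh $\eta^2W$. The net has polynomial size. Now move from a net pair to a pair $(z,\tilde z)$ within this distance.

All tested or contributing tuples lie in $\mathcal W(z_0,3W)$. On these, the smooth factors in $h$ change by $O(\eta^2)$. The indicator can change only on $\mathcal W(z_0,C\eta^2W)$. By the counts in Part 3, $\hat z$ changes by $O(\eta^2W)$. So does $z+Te(z)$, which proves the claim. ∎

## 5 The Order Type Algorithm (Composition)

We build a first estimator in Section 5.1 and improve it in Section 5.2. The complete algorithm follows in Section 5.3, and the lower bound in Section 5.4. From now on, $O(\cdot)$ may depend on $A$.

### 5.1 The Initial Estimator

**Lemma 8.** *With $O(n)$ tests on the seed, we w.h.p. obtain an estimator with accuracy $E_0:=C\varepsilon$ in a frame that is a rotation. It uses $O(\log n)$ tests per point.*

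*Proof.* Call a sequence of $s$ points in $B_R$ *balanced* if it satisfies two conditions up to an additive error $C\varepsilon$:

1. Each simplex spanned by the sequence contains the fraction $\varrho\cdot\mathrm{vol}$ of its points.
2. Its mean is $0$, and its matrix of second moments is $3I$.

Each seed point is uniform in a cube within $\varepsilon$ of $[-3,3]^d$. By Hoeffding's inequality, applied to a simplex after conditioning on its vertices, the seed is balanced except with probability $s^{d+1}e^{-\Omega(\varepsilon^2s)}$. Since $\varepsilon^2s\ge1/\varepsilon$, it is balanced w.h.p.

Test all $\binom s{d+1}=O(n)$ tuples of the seed. Choose any balanced sequence $(\hat p_i)$ with the same order type as the seed $(p_i)$. The order type determines which points lie in which simplices. So by condition 1, corresponding values of $D$ differ by $O(\varepsilon)$.

By condition 2 and the Cauchy–Binet formula, some seed simplex has $|D|\ge1$. Let $g$ be the affine map that takes it to the corresponding simplex of $(\hat p_i)$. This map is bounded and has positive determinant. Barycentric coordinates are quotients of values of $D$, so $\hat p_i=g(p_i)+O(\varepsilon)$. Condition 2 for both sequences now shows that $g$ is within $O(\varepsilon)$ of a rotation. We take this rotation as the frame.

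The seed is large enough to contain a layer whose order fits $\varepsilon$. By Lemma 4 it is w.h.p. $\varepsilon$-dense in the original coordinates, and hence after any rotation. Lemma 5 with $r=R+1$ gives the estimator. ∎

### 5.2 Halving the Error

**Lemma 9.** *Let $\Psi_0$ have accuracy $E$ in the frame $g$, where $E\le E_0$ and $m:=\lceil(\Gamma\log n/E)^{1/d}\rceil\le n$. By applying estimators to $J$ new layers of order $m$, we w.h.p. obtain an estimator with accuracy $E/2$ relative to $\pi\circ g$. Here $\pi$ is a projective map with matrix $I+O(E)$.*

*Apart from $dm$ calls of $\Psi_0$, the construction uses $O(m\log n)$ tests. The new estimator uses $O(\log n)$ tests per point and does not call $\Psi_0$.*

*Proof.* Step 1 (choose constants). Let $C_1E$ be the error bound of Lemma 5 for $r=R+1$. Let $C_2$ be the norm of $T$ with respect to the supremum norm. Put
$$F:=\max\{C_1,(C_2+1)^J\}\,E,\qquad\beta:=\frac1{8J(C_2+1)^J}.$$
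Choose the constant $\eta$ so that the error bound in Lemma 7 is at most $\beta E$. The order $m$ fits both $E$ and $W=F/\eta$.

Step 2 (define $\Psi_1,\dots,\Psi_J$). Apply $\Psi_0$ to the first layer and store the estimates. By Lemmas 4 and 5, this layer w.h.p. locates every $z\in g(B_R)$, giving $\tilde z$ with $|\tilde z-z|\le F$.

For $j=1,\dots,J$, let $\Psi_j$ locate a point in this way and then measure it with the $j$-th layer. For $j<J$, apply $\Psi_j$ to layer $j+1$ and store the estimates.

Let $e_j(z):=\Psi_j(g^{-1}z)-z$. The field $e_{j-1}$ is determined before layer $j$ is used. So Lemma 7 gives w.h.p., by induction on $j$,
$$|e_j-Te_{j-1}|\le\beta E,\qquad|e_j|\le(C_2+1)^jE\le F .$$
Summing the first inequality along the chain gives $|e_j-T^je_0|\le E/8$.

Step 3 (combine). Put $\Psi:=\sum_jq_j\Psi_j$. By Lemma 6, its error field is within $E/4$ of $\Pi e_0$. Write $\Pi e_0(x)=u+Ux+(u'\cdot x)x$, where the coefficients are $O(E)$. On $B_{R+1}$ the projective map
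$$\pi(x):=\frac{x+u+Ux}{1-u'\cdot x}$$
equals $x+\Pi e_0(x)+O(E^2)$. Hence $|\Psi-\pi\circ g|\le E/2$ on $B_R$.

Each call of $\Psi$ or of $\Psi_j$ with $j\ge1$ needs one search and at most $J$ measurements. These use only stored estimates and cost $O(\log n)$ tests. ∎

### 5.3 Proof of Theorem 1(a)

The steps are summarized in Table 1.

| Step | Task |
|---|---|
| 1 | Build the initial estimator from the seed. |
| 2 | Halve its error with layers of geometrically growing order. |
| 3 | Locate all $n$ points with a last layer. |
| 4 | Test the tuples whose estimated determinant is small. |

*Table 1. The order type algorithm.*

Steps 1 and 2. Put $E_t:=2^{-t}E_0$ and $m_t:=\lceil(\Gamma\log n/E_t)^{1/d}\rceil$. Let $t^*$ be the largest index with $s+dJ\sum_{t\le t^*}m_t\le n'$. The $m_t$ grow geometrically, and $s+dJm_0=o(n')$. So $m_{t^*}=\Theta(n')$, and
$$E^*:=E_{t^*}\quad\text{satisfies}\quad n^{-d}\le E^*=O\big((\delta^dn)^{-d}\log n\big).$$

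Apply Lemma 8, and then apply Lemma 9 for $t=0,\dots,t^*-1$. The matrices of the frames move by $O(\sum_tE_t)=O(\varepsilon)$ in total, so they remain frames. We obtain an estimator with accuracy $E^*$ in a frame $g$. The number of tests is $O(n+\sum_tm_t\log n)=O(n\log n)$.

Step 3. Apply this estimator to one more layer of order $m_{t^*}$. The layer is w.h.p. $E^*$-dense. Use Lemma 5 with $r=2\Lambda$ for each of the $n$ input points. (A test with a repeated point has the known value zero and is skipped.) With $O(n\log n)$ tests we obtain points $\hat p_i\in B_{4\Lambda}$ such that
$$|\hat p_i-g(p_i)|\le C\Lambda^2E^* .\tag{4}$$

Step 4. By (4), corresponding values of $D$ at the $\hat p_i$ and at the $g(p_i)$ differ by at most $\theta:=C\Lambda^{d+1}E^*$. Test every tuple whose estimated determinant has absolute value at most $3\theta$. For every other tuple, output the estimated sign. By (F1), all these signs are correct, and

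$$\text{Step 4 tests all tuples with }|D(p)|\le\theta\text{ and only tuples with }|D(p)|\le8\theta.\tag{5}$$

By Lemma 1, the expected number of tuples with $|D(p)|\le8\theta$ is
$$O(n^{d+1}\theta)=O\big(\delta^{-(d^2+d+1)}\,n\log n\big).$$

It remains to consider runs in which one of the high-probability events does not occur. We stop if a procedure cannot continue or exceeds its bound, and we never repeat a test. Such runs make at most $n^{d+1}$ tests. Choosing $\Gamma$ so that their probability is at most $n^{-\max\{A,d+1\}}$ completes the proof. ∎

**Remark 1.** We add two observations.

1. For fixed $\delta$, formula (4) reconstructs the input from orientations alone, with error $O(n^{-d}\log n)$ up to a projective map.
2. The algorithm does not certify its output. We do not know whether the same bound holds without an error probability. We have not optimized the exponent of $\delta$, and the compactness arguments give no explicit constants.

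### 5.4 Proof of Theorem 1(b)

We use the original scale. Condition on $p_1,\dots,p_{d-1}$, and consider the angles of the other $k:=n-d+1$ points around their affine hull. These angles are independent. Each has density at most $C/\delta$, since within the input domain a wedge of angle $\alpha$ lies in a slab of width $C\alpha$. So every cyclic order of the angles has probability at most $(C'/\delta)^k/(k-1)!$. The order type determines this cyclic order, and therefore every order type obeys the same bound.

Suppose that an algorithm makes $N$ tests in expectation and is correct with probability at least $1/2$. With probability at least $1/4$, it is correct and makes at most $4N$ tests. Zero answers have probability zero, so at most $2^{4N+1}$ outputs arise in this way. Hence
$$2^{4N+1}(C'/\delta)^k/(k-1)!\ge1/4,$$
which gives $N=\Omega(n\log n)$. ∎

## 6 The Precision of Adaptive Algorithms

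We now prove Theorem 2 and compare it with the method of distributed probability. We transfer between the two perturbation models by a coupling. Each grid point of Definition 1 is obtained by rounding a point $p_i$ that is uniform in the union of the admissible grid cells. This union is a box with sides in $[\delta,3\delta]$. We write $D(p)$ for the exact determinant of the unrounded points, and $D_L$ for the floating-point determinant of the rounded points.

### 6.1 Proof of Theorem 2(a)

We have $|D_L-D(p)|\le C2^{-L}$. Suppose that the exact run on $p$ tests only tuples with $|D(p)|>(b+2C)2^{-L}$. Then the guarded run follows the same path, and no guard fails.

The exact run touches at most $k:=\min\{n,(d+1)N\}$ points. List them in the order in which they are first touched, and fill the list up to length $k$ with untouched points in index order. The index of the next point depends only on the earlier points. Given these, the next point is therefore uniform in its box. Apply Lemma 1 to each of the $\binom k{d+1}$ choices of positions in the list. ∎

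### 6.2 Proof of Theorem 2(b)

Part 1 (guards). The $p_i$ are now independent and uniform in one cube, centered at the origin, with side at most $3\delta$. The polynomial $D$ is homogeneous of degree $d$. Rounding the points changes it by $O(\delta^{d-1}2^{-L})$, and evaluating it adds an error $O(\delta^d2^{-L})$. For sufficiently small $\delta$ we thus have
$$|D_L-D(p)|\le\tfrac b2\,2^{-L}.$$
So the guarded run follows the exact run until a guard fails. It fails at the latest when the exact run tests a tuple with $|D(p)|\le\frac b22^{-L}$.

Part 2 (a flat simplex exists). In the plane this is known [15, 11], and the second moment method gives it in general. Rescale the cube to $[-3,3]^d$, which does not affect exact tests. Form $d+1$ groups of $m:=\lfloor n/(d+1)\rfloor$ points. Let $X$ count the tuples with one point from each group that satisfy $|D|\le t$ and $\min_i|G_i|\ge c$.

For small $c$ and $t$, a tuple is counted with probability at least $c't$. Given any $d$ of its points, it is counted with probability at most $Ct$. Each tuple meets at most $(d+1)m^d$ others. Therefore
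$$\Pr(X=0)\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac{1+C'm^dt}{c'm^{d+1}t}.$$
This is at most $(1-q)/3$ if $t=C_qn^{-(d+1)}$, where $C_q$ and $n$ are large.

Part 3 (the algorithm finds it). Take the algorithm of Section 5.3 and stop it after $Cn\log n$ tests. For large $C$, Markov's inequality shows that it is stopped early with probability at most $(1-q)/3$. Since $t\le n^{-d}\le\theta$, statement (5) shows that otherwise it w.h.p. tests every tuple counted by $X$.

So with probability at least $q$, the exact run tests a tuple with $|D(p)|\le C_qn^{-(d+1)}$. This bound also holds in the original, smaller scale. It is at most $\frac b22^{-L}$ if $L\le(d+1)\log_2n-C$ and $C$ is large. Part 1 completes the proof. ∎

### 6.3 The Method of Distributed Probability

**Remark 2.** We fix a small $\delta$ and a desired success probability in $(0,1)$.

1. The method of [18, Sect. 14.3] allots the failure probability $\Theta(1/N)$ to each evaluation. For a homogeneous polynomial of degree $d$, the bounds of [18, Sects. 7 and 9.5] then prescribe $d\log_2N+O(1)$ bits. For the algorithm of Theorem 2(b), this is $d\log_2n+O(\log\log n)$ bits. At that precision the run fails with probability at least $q$, and $q$ may be arbitrarily close to 1. Here we regard the output of the exact decision tree as the result to be computed. So the method is false when $N$ counts the evaluations of a run. The bounds for a single fixed tuple are not affected.

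2. Theorem 2(a) is a valid replacement for the orientation predicate: $(d+1)\log_2\min\{n,N\}+O(1)$ bits suffice. By Theorem 2(b), this is exact up to an additive constant already for $N=O(n\log n)$. In terms of $N$ alone, it is exact up to $O(\log\log N)$.

3. A particular algorithm may need fewer bits. Theorem 2(b) shows that a proof of this has to use more about the algorithm than its number of tests.

## 7 Appendix: List of Identifiers

| Identifier | Meaning | Section |
|---|---|---|
| $D$, $G_i$ | orientation determinant and its gradients | 2.1 |
| $\delta$, $L$, $N$ | perturbation parameter, precision, number of tests | 2.1 |
| $\varepsilon$, $s$, $n'$ | initial error scale, size of the seed, size of the cluster | 2.2 |
| $\varrho$, $R$, $\Lambda$ | density, radius of the cluster, radius of the input | 2.2 |
| $g$, $\Psi$, $E$ | frame, estimator, accuracy | 2.2 |
| $m$, $\Gamma$ | order of a layer, sampling constant | 2.2 |
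| $T$, $\Pi$, $J$ | error operator, projection onto projective fields, layers per stage | 4.1 |
| $W$, $\eta$ | window width, ratio of error bound to window width | 4.2 |
| $\theta$ | threshold for the final tests | 5.3 |
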